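# Estimating Mutual Information by Polynomial Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor estimators of mutual information (MI) need a sample size exponential in the true MI. Local Gaussian approximation was proposed as a remedy, but its guarantee is asymptotic, and ellipsoids cannot follow a thin curved relationship. We give a nonparametric estimator with a finite-sample error bound that does not involve the strength of the dependence. It is built from a histogram whose cells are cut out by algebraic hypersurfaces through sample points. It is told nothing about the relationship and runs in polynomial time in every fixed dimension $d$. Its error is governed by the fluctuations of the information density and by a quantity $s$, the algebraic variation, which does not grow as the noise around an algebraic relationship vanishes. Under exponential tails the error is $\tilde O((s^d/N)^{1/(d+1)})$. This is minimax optimal up to logarithms, and the lower bound already holds for weakly dependent Lipschitz densities. For a noisy polynomial relationship between two scalars, the error is $\tilde O(N^{-1/2})$ uniformly in the noise level. For an analytic relationship carrying $I$ nats, $\tilde O(I^2)$ samples suffice.

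## 1 Introduction

Mutual information is a natural score for ranking relationships because it does not presuppose their form. The strongest relationships, however, are the hardest to score. Gao, Ver Steeg and Galstyan (2015a) showed that the standard k-nearest-neighbor (kNN) estimators need exponentially many samples in the true MI. McAllester and Stratos (2020) showed that no distribution-free procedure can certify more than $O(\log N)$ nats from $N$ samples. Some structure is therefore necessary. The question is whether a general-purpose estimator can exploit it without being told what it is.

Gao, Ver Steeg and Galstyan (2015b), whose paper is our starting point, proposed fitting a Gaussian around every sample point. Their experiments show large gains at low noise. Their theory, however, concerns a fixed density as $N\to\infty$, and they report poor accuracy on highly nonlinear relationships. They leave open both convergence rates and the adaptive choice of neighborhoods.

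We choose the neighborhoods adaptively and let them be curved, using the polynomial partitioning method of discrete geometry. The resulting estimator has the following properties.

- It satisfies a finite-sample bound for every density with finite MI. The bound depends on algebraic approximability and on the fluctuations of the information density around its mean, but not on that mean (Theorem 3).
- It is minimax optimal up to logarithms on a class that contains the Lipschitz densities together with arbitrarily thin nonlinear relationships. The rate is that of the Lipschitz densities alone, so strong dependence costs at most logarithmic factors (Theorem 4).
- In the near-functional model of Gao et al. (2015b), its sample complexity is independent of $I$ for polynomial relationships and nearly quadratic in $I$ for analytic ones (Corollary 1). Relationships that fold or cross themselves are also covered (Corollary 2).
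- Its running time is polynomial, with an exponent that depends on the dimension but not on the degree of the relationship (Proposition 2).

To our knowledge, no earlier nonparametric MI estimator has an error bound that is uniform in the strength of a nonlinear relationship.

Section 2 defines the problem, and Section 3 explains why existing methods fall short. Section 4 constructs the partition. Section 5 builds the estimators and states the main theorems, which are proved in Section 6. Section 7 treats computation and examples. We close with related work and open problems.

## 2 Formal Problem Definition

We observe $N$ i.i.d. copies of $Z=(X,Y)\in\mathbb R^d$, where $d\ge2$ is the total dimension. The law $\mu$ of $Z$ has a density $f$, with marginals $f_X$ and $f_Y$. We write $|A|$ for Lebesgue measure and $\ell=\lceil\log N\rceil$. Lipschitz constants refer to the $1$-norm. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

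**Definition 1.** The *information density* and the *mutual information* are
$$\iota(x,y)=\log\frac{f(x,y)}{f_X(x)f_Y(y)},\qquad I=\mathbb E\,\iota(Z).$$
The entropy is $H=-\mathbb E\log f(Z)$. When $I<\infty$, we measure the fluctuations of $\iota$ by
$$\Delta_\tau=\mathbb E\big[\,|\iota(Z)-I|\,\mathbf 1\{|\iota(Z)-I|>\tau/3\}\big].$$

Some control of these fluctuations is unavoidable. A mixture component of weight $1/(10N)$ is usually not observed, yet it can carry any amount of information.

Our notion of regularity counts hypersurface crossings in place of Euclidean distance. A *hypersurface of degree $k\ge 1$* is the real zero set of a polynomial of degree $k$.

**Definition 2 (Algebraic variation).** Given finitely many hypersurfaces $\Gamma_j$ with weights $w_j>0$, let $w(Q)$ be the total weight of those that meet the set $Q$. A Borel function $h\ge0$ has *variation at most $s$* if there is such a family with $\sum_jw_j\deg\Gamma_j\le s$ and
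$$\sup_Qh\le e^{w(Q)}\inf_Qh\qquad\text{for every connected }Q\text{ with }w(Q)<1.\tag{1}$$

Thus $h$ may jump arbitrarily across a hypersurface of weight one. It suffices to check (1) for open $Q$, because any connected set can be enlarged to a component of the complement of the hypersurfaces it misses.

**Definition 3.** The class $\mathcal A_0(s)$ consists of the integrable $g\ge0$ with bounded support and variation at most $s$. The class $\mathcal A_1(s)$ consists of the integrable $g\ge0$ that vanish outside some bounded Borel set $S$ of positive volume for which $g+\mathbf 1_S/|S|$ has variation at most $s$. For $\alpha\in\{0,1\}$, put
$$\varepsilon_\alpha(f,s)=\inf_{g\in\mathcal A_\alpha(s)}\|f-g\|_1 .$$
Finally, $\mathcal F_\alpha(s,\sigma)$ is the set of densities with $\varepsilon_\alpha(f,s)=0$, $I<\infty$, and
$$\mathbb P(|\iota(Z)-I|>t)\le2e^{-t/\sigma}\qquad\text{for all }t>0.\tag{2}$$

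The classes with $\alpha=1$ allow a density to decay continuously to zero.

**Lemma 1.**

(a) Variation is unchanged by multiplication by a positive constant, and is subadditive under sums and products.

(b) If $h$ has variation at most $s$, and $T$ is a polynomial map of degree $k$ whose image has nonempty interior, then $h\circ T$ has variation at most $ks$.

(c) Suppose $h$ vanishes outside $(0,1)^d$ and $\log h$ is $\lambda$-Lipschitz inside. Then $h$ is approximated, with arbitrarily small relative error, by step functions of variation at most $d(\lambda+2)$ that take only values of $h$. On the line the same holds with variation $V+2$ if $h$ vanishes outside a bounded open interval on which $\log h$ has total variation $V$.

*Proof.* For (a), take the union of the weighted families. For (b), pull the hypersurfaces back by $T$, which maps connected sets to connected sets. For (c), sample $h$ on a grid of mesh $1/m$. Give each interior grid hyperplane weight $\lambda/m$, and each of the $2d$ bounding hyperplanes weight one. On the line, approximate $\log h$ uniformly by a sampled step function. Weight each breakpoint by the total jump there, and each endpoint by one. ∎

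Applying (c) to $f+\mathbf 1_{(0,1)^d}$ shows that every $\lambda$-Lipschitz density on the unit cube has $\varepsilon_1(f,d(\lambda+2))=0$. Suppose $(X,U)$ has such a density and $Y=P(X)+\theta U$, with $P$ a polynomial map of degree $k\ge1$. The change of variables has constant Jacobian, so by (b) the density of $(X,Y)$ satisfies $\varepsilon_1(f,kd(\lambda+2))=0$ **for every $\theta>0$**. Similarly, the uniform density on $\{|P(z)|<\theta,\ \|z\|_2<1\}$ has variation at most $2\deg P+2$, whatever singularities the zero set of $P$ has.

## 3 Limitations of Smoothness Classes and Convex Neighborhoods

Rates over Euclidean smoothness classes say little about strong dependence. A $\lambda$-Lipschitz density on the unit cube has $I\le\log\sup f\le\log(1+d\lambda)$. A sample bound that grows polynomially with $\lambda$ is therefore exponential in $I$.

Rotated rectangles and ellipsoids adapt to thin linear relationships. The next proposition shows that they cannot adapt even to a parabola.

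**Proposition 1.** Let $X,U$ be independent and uniform on $[0,1]$, and let $Y=X^2+\theta U$ with $0<\theta\le1$. Every convex set $A$ with $\mu(A)=a\ge\sqrt{18\theta}$ satisfies $\mu(A)/|A|\le54/a^2$.

*Proof.* The projection of $A\cap\operatorname{supp}\mu$ onto the first axis has measure at least $a$. Hence $A$ contains three support points whose first coordinates are spaced at least $a/3$ apart. The middle point lies at least $a^2/9-\theta\ge a^2/18$ below the chord through the other two. The triangle they span has area at least $a^3/54$. ∎

Here the true density is $1/\theta\asymp e^I$. Unless $N\ge ce^{I/2}$, any convex neighborhood expected to hold even one sample has average density at most $54N^2$. The obstruction lies in the shape of the neighborhood, so that is what we change.

## 4 Density Estimation by Polynomial Partitioning

The *cells* of a nonzero polynomial are the connected components of the complement of its zero set. We use the following known bounds.

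**Theorem 1** (Warren, 1968; Barone and Basu, 2012). There is a constant $\kappa=\kappa(d)\ge1$ such that a nonzero polynomial of degree at most $D$, where $D\ge1$, has at most $\kappa D^d$ cells, and any hypersurface of degree $k$ meets at most $\kappa kD^{d-1}$ of them.

For $2k\le D$, the second bound follows from Theorem 1.1 of Barone and Basu. For $2k>D$, it follows from the first bound after enlarging $\kappa$. Neither bound depends on any coefficients, and this is the source of all uniformity below.

Split the sample into $3\ell+3$ blocks of size $B=\lfloor N/(3\ell+3)\rfloor$. The first $2\ell$ blocks build the partition. We have not optimized the numerical constants.

> **Algorithm 1 (Partition).** Set $R=\mathbb R^d$. For $j=1,\dots,2\ell$:
>
> 1. Keep the $N_j$ points of block $j$ that lie in $R$. Let $n\ge0$ be the largest integer for which $K=\kappa(20\ell n)^d$ satisfies $10^6K\ell\le N_j$. If $n<10$, stop.
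> 2. Put $M=\binom{n+d}{d}-1$. Divide the first $20\ell M$ kept points into groups of $M$. For each group, find a nonzero polynomial of degree at most $n$ that vanishes on it. Form the cells of the product of these polynomials.
> 3. Let $\hat\nu(Q)$ be the fraction of the other kept points that lie in the cell $Q$. Call $Q$ *eligible* if $\hat\nu(Q)\ge1/(10K)$.
> 4. Sort the eligible cells by increasing volume of $Q\cap R$, with unbounded sets last. Accept the *pieces* $A=Q\cap R$ in this order until their total frequency $\hat\nu$ reaches $1/2$. Remove the accepted pieces from $R$.

Step 3 ensures that the probability of each accepted piece can be estimated accurately. Step 4 postpones regions of low density, where the cells are still too large, so that later stages cut them again.

The population histogram is
$$\bar f=\sum_{A\text{ accepted and bounded}}\frac{\mu(A)}{|A|}\,\mathbf 1_A .$$
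Put $\rho(s)=s\,\ell^{d+1}N^{-1/d}$ and
$$\delta_N(f)=\inf_{s\ge1}\min\Big\{\varepsilon_0(f,s)+\rho(s),\ \ \varepsilon_1(f,s)+\rho(s)^{d/(d+1)}\Big\}.\tag{3}$$

**Theorem 2 (Accuracy of the partition).** For every density $f$, with probability at least $1-C/N$, every accepted piece has $\mu(A)\ge10^4\ell/B$, and
$$\|f-\bar f\|_1\le C\,\delta_N(f).$$

Step functions on grids are dense in $L^1$, so $\delta_N(f)\to0$ for every density.

## 5 Partition-based Estimators for Entropy and Mutual Information

A piece may hold only polylogarithmically many points, so the logarithm of an empirical histogram is noticeably biased. We remove this bias by a standard device: expand the logarithm and estimate each power from independent blocks. The same device works for the marginals of the histogram, so we need no regularity assumption on $f_X$ or $f_Y$.

> **Algorithm 2 (Mutual information).** The parameter is a clipping width $\tau\ge36$, by default $\tau=36+\ell^2$.
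>
> 1. From the next $\ell+1$ blocks form histograms $u_0,\dots,u_\ell$, replacing $\mu(A)$ in $\bar f$ by the frequency of $A$ in each block.
> 2. Where $u_0>0$, let $r_i$ be $1-u_i/u_0$ clipped to $[-\frac12,\frac12]$, and put
> $$\Lambda=\log u_0-\sum_{k=1}^{\ell}\frac{r_1r_2\cdots r_k}{k}.$$
> Define $\Lambda_X$ and $\Lambda_Y$ by the same formula applied to the marginals of $u_0,\dots,u_\ell$.
> 3. Put $\hat\iota(x,y)=\Lambda(x,y)-\Lambda_X(x)-\Lambda_Y(y)$, with $\hat\iota=-\infty$ where this is undefined.
> 4. Let $\hat m$ be the lower median of $\hat\iota$ over the next block. Return the average $\hat I$, over the last block, of $\hat\iota$ clipped to $[\hat m-\tau,\hat m+\tau]$. If $\hat m=-\infty$, return $0$.

The entropy estimator $\hat H$ is obtained by using $-\Lambda$ in place of $\hat\iota$.

**Theorem 3 (Finite-sample error bound).** Let $f$ be any density with $I<\infty$, and let $\tau\ge36$. If $\delta_N(f)+\Delta_\tau/\tau\le c$, then with probability at least $1-C/N$,
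$$|\hat I-I|\le C\big(\tau\,\delta_N(f)+\Delta_\tau\big).$$
If $\mathbb E|\log f(Z)|<\infty$, the same statement holds for $|\hat H-H|$, with $-\log f-H$ replacing $\iota-I$ in the definition of $\Delta_\tau$.

The bound does not involve the size of $I$, and the algorithm does not know which $s$ or which class is best in (3). A finite variance is enough for a useful bound, since $\Delta_\tau\le3\operatorname{Var}(\iota)/\tau$.

From now on $\tau$ has its default value. We say that *the error is at most $\eta$* if, whenever $\eta\le1$, we have $|\hat I-I|\le\eta$ with probability at least $1-C/N$.

**Theorem 4 (Minimax rate).** Let $s,\sigma\ge1$.

(a) On $\mathcal F_1(s,\sigma)$ the error is at most $C_{d,\sigma}\,\ell^{d+2}(s^d/N)^{1/(d+1)}$. On $\mathcal F_0(s,\sigma)$ it is at most $C_{d,\sigma}\,\ell^{d+3}(s^d/N)^{1/d}$.

(b) Let $N\ge C$ and $16d\le s\le N^{1/d}$. For every estimator $\tilde I$ there is an $f\in\mathcal F_1(s,1)$ under which, with probability at least $1/3$,
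$$|\tilde I-I|\ge c\,\ell^{-d-3}(s^d/N)^{1/(d+1)}.$$
This $f$ can be taken to be an $s/(2d)$-Lipschitz density on the unit cube with $I\le\log2$. There is also an $f\in\mathcal F_0(s,1)$ under which $|\tilde I-I|\ge cN^{-1/2}$ with probability at least $1/3$.

Thus accuracy $\eta$ on $\mathcal F_1(s,\sigma)$ takes $\tilde\Theta(s^d/\eta^{d+1})$ samples, whether or not arbitrarily strong dependence is allowed. For two scalar variables and fixed $s$, the rate on $\mathcal F_0(s,\sigma)$ is the parametric one up to logarithms.

## 6 Proofs of the Theorems

We first show that random interpolation produces cells of small probability. The idea of fixing all but one interpolation point is due to Agarwal, Matoušek and Sharir (2013, Lemma 3.1).

**Lemma 2.** Let $\nu$ be an absolutely continuous probability measure, let $n\ge 1$, and let $M=\binom{n+d}{d}-1$. Draw $T$ independent groups of $M$ i.i.d. points from $\nu$, and take a nonzero polynomial of degree at most $n$ vanishing on each group. With probability at least $1-M^2(4/5)^T$, every cell $Q$ of their product has $\nu(Q)\le1/M$.

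*Proof.* Add the polynomials one at a time, and call a cell *heavy* if its mass exceeds $1/M$. Fix a current heavy cell $Q$. The next group has a point in $Q$ with probability at least $1-e^{-1}>3/5$. Condition on the index of the first such point and on all other points of the group. That point, $z$, then has law $\nu(\cdot\mid Q)$.

By absolute continuity, the polynomials vanishing at the other $M-1$ points almost surely form a two-dimensional space. Let $P_1,P_2$ be a basis, and set
$$W(z,z')=P_1(z)P_2(z')-P_2(z)P_1(z').$$
This is a nonzero antisymmetric polynomial, and the interpolant is almost surely a nonzero multiple of $W(z,\cdot)$.

Let $z',z''$ be further independent draws from $\nu(\cdot\mid Q)$. By antisymmetry, the three numbers
$$W(z,z')W(z,z''),\qquad W(z',z'')W(z',z),\qquad W(z'',z)W(z'',z')$$
almost surely have a negative product, so at least one is negative. They have the same distribution. Hence the interpolant has opposite signs at $z'$ and $z''$ with probability at least $1/3$.

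Points of opposite sign lie in different new cells. The new cells $Q'\subset Q$ therefore satisfy
$$\mathbb E\sum_{Q'\subset Q}\nu(Q')^2\le\Big(1-\frac35\cdot\frac13\Big)\nu(Q)^2=\frac45\,\nu(Q)^2 .$$
Every heavy new cell lies in a heavy old cell. So after $T$ steps, the sum of $\nu(Q)^2$ over heavy cells has expectation at most $(4/5)^T$. This sum exceeds $M^{-2}$ if any heavy cell remains, and Markov's inequality finishes the proof. ∎

### 6.1 Proof of Theorem 2

We may assume that $N$ is large.

**Step 1: sampling.** Consider stage $j$ and condition on the earlier blocks. Write $\mu_j=\mu(R)$ and $\nu=\mu(\cdot\mid R)$. Given $N_j$, the kept points are i.i.d. from $\nu$. If the stage is executed, interpolation uses $20\ell M\le K\le N_j/2$ points, and by Theorem 1 there are at most $K$ cells.

By Bernstein's inequality and Lemma 2, outside an event of probability $CN^{-2}$,
$$|N_j-B\mu_j|\le B\mu_j/2+30\ell,\tag{4}$$
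and, if the stage is executed, every cell satisfies
$$\nu(Q)\le\frac1M,\qquad|\hat\nu(Q)-\nu(Q)|\le\frac1{100}\Big(\nu(Q)+\frac1K\Big).\tag{5}$$
With probability at least $1-C/N$, these bounds hold at every stage. The rest of the proof is deterministic on that event.

At an executed stage, (4) gives $N_j/2\le B\mu_j\le3N_j$. By (5), an eligible cell has $\nu(Q)\ge1/(12K)$. Each accepted piece therefore has
$$\mu(A)\ge\frac{\mu_j}{12K}\ge\frac{N_j}{24KB}\ge\frac{10^4\ell}{B},$$
which is the first claim.

By (5), $\nu$ and $\hat\nu$ differ by at most $0.02$ on any union of cells. Since $M\ge65$, each cell has $\hat\nu(Q)\le0.02$. The eligible cells have total frequency at least $0.9$, and the accepted ones have total frequency in $[0.5,0.52]$. Hence
$$\mu_{j+1}\le0.52\,\mu_j,\qquad\nu(\text{eligible cells not accepted})\ge0.36.\tag{6}$$

The region left at the end has mass at most $C\ell^{d+2}/N$. This follows from (4) if the algorithm stops early, and from (6) if it completes all $2\ell$ stages.

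**Step 2: crossings.** Fix $s\ge1$, $\alpha\in\{0,1\}$ and $g\in\mathcal A_\alpha(s)$. Put $\varepsilon=\|f-g\|_1$ and $\rho=\rho(s)$. We may assume $\rho\le1$. If $\alpha=0$, let $h=g$ and $S=\{g>0\}$. If $\alpha=1$, let $h=g+\mathbf 1_S/|S|$. In both cases $S=\{h>0\}$ is bounded. Let $w$ be the weight function of $h$ from Definition 2.

At an executed stage, set $\omega_j=M^{-1}\sum_Qw(Q)$, summing over all cells. Theorem 1 gives
$$\sum_Qw(Q)\le\kappa s(20\ell n)^{d-1}.$$
Also $M\ge n^d/d!$, and the maximality of $n$ gives $n\ge c\,\ell^{-1}(N\mu_j/\ell^2)^{1/d}$. Therefore
$$\omega_j\le Cs\,\ell^{d-1}/n\le C\rho\,\mu_j^{-1/d}.\tag{7}$$

**Step 3: the error on one piece.** Let $A=Q\cap R$ be accepted at stage $j$. We always have $\int_A|f-\bar f|\le2\mu(A)\le2\mu_j/M$. By (1), one of the following three cases applies.

- If $w(Q)\ge1$, the error on $A$ is at most $2w(Q)\mu_j/M$.
- If $w(Q)<1$ and $Q\cap S=\emptyset$, then $g=0$ on $A$, so the error is at most $2\int_A|f-g|$.
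- If $w(Q)<1$ and $Q\subset S$, then $A$ is bounded. With $g_0=\inf_Qg$, (1) gives $0\le g-g_0\le2w(Q)(g_0+\alpha/|S|)$ on $Q$. Since $g_0|A|\le\mu(A)+\int_A|f-g|$,
$$\int_A|f-\bar f|\le2\int_A|f-g_0|\le6\int_A|f-g|+4w(Q)\frac{\mu_j}M+4\alpha\,w(Q)\frac{|A|}{|S|}.$$

Let $e_j$ and $\varepsilon^{(j)}$ be the integrals of $|f-\bar f|$ and $|f-g|$ over the pieces accepted at stage $j$. The pieces are disjoint, so $\sum_j\varepsilon^{(j)}\le\varepsilon$.

For $\alpha=0$, the three cases give $e_j\le6\varepsilon^{(j)}+4\omega_j\mu_j$. By (6) and (7),
$$\|f-\bar f\|_1\le6\varepsilon+C\rho\sum_j\mu_j^{1-1/d}+C\ell^{d+2}/N\le6\varepsilon+C\rho .$$

**Step 4: volumes, for $\alpha=1$.** Let $\mu_*=\max\{10\varepsilon,C_1\rho^{d/(d+1)}\}$. By (7), we can choose $C_1$ so that $\omega_j\le0.1$ whenever $\mu_j\ge\mu_*$. Consider the eligible cells that are not accepted at such a stage.

Those with $w(Q)\ge1$ have total $\nu$-mass at most $\omega_j\le0.1$. Those disjoint from $S$ have total $\nu$-mass at most $\varepsilon/\mu_j\le0.1$. The others lie inside $S$, and by (6) they have total mass at least $0.16$. By (5) there are at least $0.16M$ of them, so one has volume at most $|S|/(0.16M)$.

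Pieces are accepted in order of volume. Every piece accepted at this stage therefore has $|A|\le7|S|/M$, and Step 3 gives
$$e_j\le6\varepsilon^{(j)}+32\,\omega_j .$$
By (6) and (7), the sum of $\omega_j$ over the stages with $\mu_j\ge\mu_*$ is at most $C\rho\mu_*^{-1/d}\le C\rho^{d/(d+1)}$. All later pieces together have mass less than $\mu_*$, so they contribute at most $2\mu_*$. Adding the final region gives
$$\|f-\bar f\|_1\le C\big(\varepsilon+\rho^{d/(d+1)}\big).$$

The event in Step 1 does not depend on $s$, $\alpha$ or $g$, so we may take the infimum over them. ∎

### 6.2 Proof of Theorem 3

The hypothesis $\delta_N(f)\le c$ implies that $N$ is large and that $\ell/\sqrt N\le\delta_N(f)$. Condition on a partition satisfying Theorem 2, and put $\delta=\|f-\bar f\|_1$. The marginals $\bar f_X,\bar f_Y$ of $\bar f$ are then within $\delta$ of $f_X,f_Y$ in $L^1$.

**Step 1: the logarithms.** Let $p$ be one of $\bar f,\bar f_X,\bar f_Y$, and let $u_i$ and $\Lambda$ denote the corresponding joint or marginal quantities. Put $e=\Lambda-\log p$ where $p>0$, and $e=0$ elsewhere. We claim that, with probability at least $1-C/N$,
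$$\sup|e|\le1,\qquad\Big|\int p\,e\,\Big|\le C\ell/\sqrt N.\tag{8}$$

Call a block *accurate* if the frequency of every accepted piece $A$ lies between $0.9\mu(A)$ and $1.1\mu(A)$. Since $B\mu(A)\ge10^4\ell$, the Chernoff bound shows that a block is inaccurate with probability at most $N^{-3}$. If block $i$ is accurate, then $0.9p\le u_i\le1.1p$ pointwise. This holds for the marginals too, by integration.

Condition on an accurate block $0$. Then $|e|\le\log(10/9)+\sum_k2^{-k}/k<1$, which is the first part of (8).

Where $p>0$, put $a=1-p/u_0$. Then $|a|\le1/9$ and $\mathbb E(1-u_i/u_0)=a$. Clipping affects $r_i$ only if block $i$ is inaccurate. We always have $|1-u_i/u_0|\le2N$, because $u_i\le Np$. Hence $|\mathbb Er_i-a|\le2N^{-2}$. By independence of the blocks,
$$\mathbb E\Lambda=\log u_0-\sum_{k=1}^\ell\frac{(\mathbb Er_1)^k}k=\log u_0+\log(1-a)+O(N^{-2})=\log p+O(N^{-2}),$$
uniformly on $\{p>0\}$.

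Replacing one point of block $i$ changes $u_i$ by at most $2/B$ in $L^1$. Also $|\partial\Lambda/\partial r_i|\le2^{2-i}$ and $p/u_0\le10/9$. The replacement therefore changes $\int pe$ by at most $9\cdot2^{-i}/B$. The squares of these bounds, over all points of blocks $1,\dots,\ell$, sum to at most $27/B$. McDiarmid's inequality gives the second part of (8).

**Step 2: clipping.** Condition on histograms satisfying (8) for all three choices of $p$. Let $G$ be the set on which $|\iota-I|\le\tau/3$ and the ratios $\bar f/f$, $\bar f_X/f_X$ and $\bar f_Y/f_Y$ all lie in $[\frac12,2]$. Each ratio leaves this interval with $\mu$-probability at most $2\delta$. Thus
$$\beta:=\mu(G^c)\le6\delta+3\Delta_\tau/\tau\le1/4,$$
provided $c$ is small enough. On $G$,
$$|\hat\iota-I|\le\tau/3+3(1+\log2)\le\tau/2 .$$

With probability at least $1-e^{-B/8}$, more than half of the median block lies in $G$. Then $|\hat m-I|\le\tau/2$. The clipped function $\tilde\iota$ consequently equals $\hat\iota$ on $G$, and $|\tilde\iota-I|\le3\tau/2$ everywhere.

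**Step 3: the mean.** Let $\bar\iota=\log(\bar f/(\bar f_X\bar f_Y))$ on $G$. Then
$$\int f\tilde\iota-I=\int_{G^c}f(\tilde\iota-I)+\int_Gf(\iota-I)+\int_Gf(\bar\iota-\iota)+\int_Gf(\hat\iota-\bar\iota).$$
We bound the four terms in absolute value.

1. The first is at most $3\tau\beta/2$.
2. The second equals $-\int_{G^c}f(\iota-I)$, so it is at most $\tau\beta/3+\Delta_\tau$.
3. The third is at most $6\delta$, because $|\log t|\le2|t-1|$ for $t\ge1/2$.
4. The fourth is a signed sum of three integrals $\int_Gfe$. By (8), each is at most $|\int pe|+\delta+\beta\le C\ell/\sqrt N+\delta+\beta$.

Finally, Hoeffding's inequality for the last block gives $|\hat I-\int f\tilde\iota|\le C\tau\ell/\sqrt N$ with probability at least $1-2/N$. Adding these bounds proves the claim for $\hat I$. Omitting the two marginals throughout proves it for $\hat H$. ∎

### 6.3 Proof of Theorem 4

**Part (a).** Condition (2) gives $\Delta_\tau\le2(\tau/3+\sigma)e^{-\tau/(3\sigma)}\le C_\sigma/N$. Substitute this and (3) into Theorem 3. If $C_{d,\sigma}$ is large enough, the hypothesis of Theorem 3 holds whenever the stated bound is at most one.

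**Part (b).** We use two priors with matching moments, as in Wu and Yang (2016) and Han et al. (2020). Our perturbations leave both marginals fixed.

Let $\lambda=s/(2d)\ge8$. Let $m$ be the smallest even integer with $m^{d+1}\ge\lambda N$, and put $a=\lambda/(2\pi m)$. Since $\lambda^d\le N$,
$$a\le1,\qquad a\asymp(s^d/N)^{1/(d+1)},\qquad Na/m^d\le1,\qquad N^{d/(d+1)}\le m^d\le CN.$$
On the unit cube define
$$f_0(z)=a+8(1-a)(z_1-\tfrac12)_+,\qquad\chi(z)=\prod_{i=1}^d\sin(2\pi mz_i).$$
Tile $\{z_1\le1/2\}$ by $m^d/2$ cubes of side $1/m$. For $v\in[-1,1]^{m^d/2}$, let $f_v=a(1+v_j\chi)$ on the $j$th cube, and $f_v=f_0$ elsewhere.

Each $f_v$ is a $\lambda$-Lipschitz density with the same marginals as the product density $f_0$. Hence $\iota\le\log2$, $0\le I\le\log2$ and $\mathbb P(\iota<-t)\le e^{-t}$. These imply (2) with $\sigma=1$, so Lemma 1 gives $f_v\in\mathcal F_1(s,1)$. Expanding $(1+t)\log(1+t)$ yields
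$$I(f_v)=\frac a{m^d}\sum_j\Phi(v_j),\qquad\Phi(v)=\sum_{k\ge1}\frac{\big(4^{-k}\binom{2k}k\big)^d}{2k(2k-1)}\,v^{2k}.\tag{9}$$

Let $L=2\ell$. Under the prior $\pi_\pm$, the $v_j$ are independent copies of $\cos t$, where $t$ has density $(1\pm\cos Lt)/\pi$ on $[0,\pi]$. The two laws of $v_j$ have equal moments of every order below $L$. Moreover,
$$\frac1\pi\int_0^\pi\cos^{2k}t\,\cos Lt\,dt=4^{-k}\binom{2k}{k+L/2}.$$
This is nonnegative for all $k$, and at least $c/L$ for $L^2\le k\le2L^2$. In that range the coefficient of $v^{2k}$ in (9) is at least $cL^{-d-4}$. The prior means of $I$ therefore differ by some $\gamma\ge caL^{-d-3}$. Under either prior, the standard deviation of $I$ is at most $am^{-d/2}=o(\gamma)$.

The assignment of sample points to the small cubes has a law that does not depend on $v$. Some cube receives $L$ or more points with probability at most $m^d/L!=o(1)$. On the complementary event, the likelihood is a polynomial of degree below $L$ in each $v_j$, so its two prior averages coincide. The two mixture distributions are thus at total variation distance $o(1)$.

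An estimator that was within $\gamma/4$ of $I$ with probability at least $2/3$ for every $v$ would distinguish the two mixtures. This contradiction proves the first claim.

For the second claim, take $m=1$ and the two densities $1+v\chi$ with $v=\frac12$ and $v=\frac12-\frac1{4\sqrt N}$. Their logarithms are $2\pi$-Lipschitz, so both lie in $\mathcal F_0(s,1)$. Their mutual informations $\Phi(v)$ differ by at least $cN^{-1/2}$. The Kullback–Leibler divergence between the two laws of the sample is at most $1/8$, so their total variation distance is at most $1/4$. The two-point bound completes the proof. ∎

## 7 Implementation and Examples

### 7.1 Implementation Details

**Proposition 2.** Theorems 2, 3 and 4(a) remain valid if all volumes, including the volumes of sections used for the marginals, are computed to relative error $1/N$. For fixed $d$, this version of the estimator runs on $b$-bit rational inputs in time polynomial in $N$ and $b$.

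*Proof.* The order of the volumes matters only in Step 4 of Section 6.1, where the constant $7>1/0.16$ absorbs the error. In Algorithm 2, the approximation changes each value of $\hat\iota$, and hence $\hat I$, by $O(1/N)$.

Interpolation is linear algebra. In a fixed number of variables, cylindrical algebraic decomposition, quantifier elimination and the description of connected components take polynomial time (Basu, Pollack and Roy, 2006). So the pieces and their sections have descriptions of polynomial size, and their boundedness can be decided.

It remains to approximate the volume of a bounded semialgebraic set in $\mathbb R^r$, $r\le d$, to relative error $O(\xi)$. Up to a null set, a cylindrical decomposition splits it into polynomially many open bands
$$\{(z',t):z'\in A',\ \phi_-(z')<t<\phi_+(z')\}.$$
By quantifier elimination and root bounds, each band has diameter at most $2^L$ and contains a ball of radius $2^{-L}$, with $L$ polynomial in the description size.

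Round the height $\phi_+-\phi_-$ down to a power of $1+\xi$, and discard heights below $\xi2^{-CL}$. This changes the volume by a relative amount $O(\xi)$. The result is a positive combination of polynomially many volumes of sets in $\mathbb R^{r-1}$, each described by one more quantifier elimination. Recursing at most $d$ times, with $\xi=c/N$, takes polynomial time. ∎

### 7.2 Functional and Algebraic Relationships

The first example extends the near-functional model in the experiments of Gao et al. (2015b), who use uniform noise.

**Corollary 1.** Let $Y=\varphi(X)+\theta U$ with $0<\theta\le1$. Suppose $X$ is uniform on $[0,1]$, $U$ is independent of $X$ with a log-concave density $q$, and $\varphi$ is nonconstant and real analytic near $[0,1]$. Then the error is at most
$$C_{\varphi,q}\,\frac{(I+\ell)\,\ell^6}{\sqrt N}.$$
If $\varphi$ is a polynomial, the error is at most $C_{\varphi,q}\,\ell^6/\sqrt N$. The constants do not depend on $\theta$.

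*Proof.* Constants here may depend on $\varphi$ and $q$. We have
$$\iota=\log(1/\theta)+\log q(U)-\log f_Y(Y).$$
By Markov's inequality, the logarithm of a density $p$ has exponential tails under $p$ whenever $\int\sqrt p$ and $\int p^{1+\gamma}$ are bounded for some $\gamma>0$. Both bounds hold for $q$.

For $f_Y$, the first bound follows from Cauchy–Schwarz and the bounded second moment of $Y$. For the second, $\varphi'$ has finitely many zeros, each of finite order. So the density of $\varphi(X)$ lies in some $L^{1+\gamma}$, and convolution does not increase that norm. Thus (2) holds uniformly in $\theta$, and $I=\log(1/\theta)+O(1)$.

By Bernstein's approximation theorem, there is a polynomial $P$ of degree $k\le C(I+\ell)$ with $|P-\varphi|\le\theta/N$ on $[0,1]$. If $\varphi$ is a polynomial, take $P=\varphi$. Since $q$ has bounded total variation, replacing $\varphi$ by $P$ changes $f$ by at most $C/N$ in $L^1$.

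Restricting $q$ to the interval $\{q>N^{-2}\}$ loses mass at most $N^{-1}\int\sqrt q$. On that interval, $\log q$ has total variation at most $C\ell$. Lemma 1, with $T(x,y)=(y-P(x))/\theta$, now gives $\varepsilon_0(f,C(k+1)\ell)\le C/N$. Apply Theorem 3. ∎

The second example has no regression structure. It includes heteroscedastic noise and thin neighborhoods of self-intersecting curves.

**Corollary 2.** Let $U$ have a density $p$ on $[0,1]^d$ with $\log p$ $\lambda$-Lipschitz. Let $(X,Y)=F(U)$, where $F:\mathbb R^d\to\mathbb R^d$ is any polynomial map of degree at most $k$ whose Jacobian determinant is not identically zero. Then the error is at most
$$C_{d,k,\lambda}\,\ell^{d+4}N^{-1/d},$$
regardless of the coefficients of $F$.

*Proof.* Constants here may depend on $d,k,\lambda$. We use two standard facts.

- A polynomial of degree at most $D$ with supremum norm one on the cube has absolute value at most $\eta$ on a set of volume at most $4d\eta^{1/D}$ (Brudnyi and Ganzburg, 1973).
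- A semialgebraic subset of the cube of dimension at most $r$ has $r$-dimensional Hausdorff measure bounded in terms of $d$ and the number and degrees of its defining polynomials (Yomdin and Comte, 2004).

*Tails.* Let $F_*:\mathbb R^d\to\mathbb R^r$ be $F$ itself, or its $X$ or $Y$ part, and let $f_*$ be the density of $F_*(U)$. Rescaling $F_*$ shifts $\log f_*$ by a constant. So assume that the largest supremum norm on the cube among the $r\times r$ minors of $DF_*$ is one, attained by the minor $J$.

The event $|J(U)|\le\eta$ has probability at most $C\eta^c$. On its complement, fix the $d-r$ variables not differentiated in $J$. The area formula and Bézout's bound then show that this complement contributes at most $C/\eta$ to $f_*$. Hence $\mathbb P(f_*>2C/\eta)\le2C\eta^c$.

For the lower tail, consider the points of the cube that are lexicographically first in their fiber of $F_*$. By quantifier elimination, they form a semialgebraic set of bounded complexity. Its dimension is at most $r$, because $F_*$ is injective on it. The second fact and the area formula give $|F_*([0,1]^d)|\le C$, so $\mathbb P(f_*<\eta)\le C\eta$.

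All three log-densities therefore have uniform exponential tails around constants. This gives (2) with $\sigma\le C$.

*Variation.* Normalize $F$ as above, so that $J=\det DF$. Choose $\eta=N^{-C}$ with $\mathbb P(|J(U)|\le\eta)\le1/N$, and let
$$\Omega=\{u\in(0,1)^d:|J(u)|>\eta\}.$$
By Lemma 1, $\mathbf 1_\Omega\,p/|J|$ is approximated to relative error $1/N$ by a function $h$ of variation at most $C\ell$. The hypersurfaces $\Gamma_j$ used for $h$ have bounded degree, and those of weight one cover $\partial\Omega$. Put
$$g(z)=\sum_{u\in F^{-1}(z)}h(u).$$
The area formula gives $\|f-g\|_1\le2/N$.

Each $F(\Gamma_j)$ is semialgebraic, of bounded complexity and dimension below $d$. It therefore lies in a hypersurface of bounded degree, to which we give the weight of $\Gamma_j$. Call the resulting weight function $w'$.

Let $Q$ be open and connected with $w'(Q)<1$. Then $Q$ misses $F(\partial\Omega)$, so $F:\Omega\cap F^{-1}(Q)\to Q$ is a proper local diffeomorphism. Each component $Q'$ of its domain thus covers $Q$ with a constant finite number of sheets, and $w(Q')\le w'(Q)$. Summing (1) over the sheets gives $\sup_Qg\le e^{w'(Q)}\inf_Qg$. Hence $g\in\mathcal A_0(C\ell)$, and Theorem 3 applies. ∎

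## 8 Related Work

**Mutual Information Estimators.** Gorle and Weissman (2026) recently determined the limiting bias of the estimator of Kraskov et al. (2004) on a Gaussian channel at the critical sample size $N\asymp e^I$. Corrections based on local principal components, Gaussians or ellipsoids were developed by Gao et al. (2015a,b), Lombardi and Pant (2016), Gao, Oh and Viswanath (2016), and Lord et al. (2018). These works give no error bounds uniform in the noise level. Gao, Oh and Viswanath ask whether local estimators can adapt automatically to lower-dimensional structure.

Han et al. (2020) found the minimax rates for entropy over Lipschitz balls, and Jiao et al. (2018) showed that the nearest-neighbor estimator is nearly optimal over Hölder balls. Theorem 4 attains the same exponent $1/(d+1)$ as these results do at smoothness one, on a class where $I$ is unbounded. It is consistent with McAllester and Stratos (2020), because it does not provide a distribution-free confidence bound.

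**Density Estimation and Partitions.** Darbellay and Vajda (1999) estimate MI from data-dependent rectangles. Biau et al. (2012) use hyperplanes through sample points for affine-invariant regression. Efficient learning of piecewise structured densities is known on the line (Chan et al., 2014) and for axis-aligned pieces (Diakonikolas et al., 2018).

For a prescribed finite-dimensional algebraic family, minimum-distance estimation already gives $L^1$ guarantees that ignore thinness (Devroye and Lugosi, 2001). A direct implementation searches that family in time exponential in its number of parameters. Our classes are infinite-dimensional, and our algorithm never searches for the relationship.

**Polynomial Partitioning.** The method is due to Guth and Katz (2015), and its construction by random interpolation is due to Agarwal et al. (2013). Crossing distances and the repeated removal of half the points go back to Chazelle and Welzl (1989). Our additions are the statistical classes, the acceptance of cells in order of volume, and the resulting bounds for density and information estimation.

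## 9 Conclusion and Future Work

Exponential sample complexity is not inherent in strong nonlinear dependence. One polynomial-time estimator measures algebraic relationships of any strength, and on $\mathcal F_1(s,\sigma)$ it does so at the optimal rate for ordinary Lipschitz densities, up to logarithms.

The result is theoretical. Our constants and logarithmic factors are large, the volume computation is expensive, and we report no experiments. Finding a practical version is the main open problem. We also do not know the minimax exponent on $\mathcal F_0(s,\sigma)$ for $d\ge3$, and we do not claim that $I^2$ is optimal for analytic relationships. Finally, fitting a local likelihood inside each curved piece might exploit higher smoothness and give a central limit theorem that is uniform in the strength of the dependence.
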